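\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\psh}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Uniform Bounds on the Inconsistency of the Fréchet Mean in Quotient Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template $t_0$ is observed through random isometries and an additive noise of level $\sigma$, and is estimated by the Fréchet mean in the quotient space. Devilliers, Pennec and Allassonnière proved that the consistency bias lies within $2\|t_0\|$ of $\sigma K$, where $K$ depends on the action and on the standardized noise. This determines the order of the bias only when the noise dominates the template. For invariant Gaussian noise, we remove the template from the upper bound: for every group and every noise level, the largest bias over all templates lies between $\sigma K$ and $2\sigma K$. For arbitrary noise we find the optimal lower and upper bounds in terms of $\sigma K$ and $\|t_0\|$, and they show that no such uniform bound holds in general. With white noise and $I$ observations, we prove that the worst-case error is of order $\sigma(K+1/\sqrt I)$, and that ignoring the true transformations has asymptotically no cost exactly when $K\sqrt I\to0$. The main step is that adding a template to an invariant Gaussian noise never decreases its variance in the quotient space.
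\end{abstract}

\tableofcontents

\section{Introduction}

A common way to estimate the prototype of a family of signals, shapes or images is to register the observations and average them, the registrations being chosen to make the variance as small as possible. The result is a Fréchet mean in a quotient space. Part of the noise gets registered together with the signal, so this estimator is inconsistent~\cite{big,mio,dev}. In this article we ask how large the error can be.

\textbf{Notation:} $H\neq\{0\}$ is a real separable Hilbert space, and $G$ is any group acting on $H$ by linear isometries. The orbit of $x$ is $[x]=\{g\cdot x,\ g\in G\}$. We write $u^+=\max(u,0)$.

\textbf{The generative model} is that of~\cite{dpa}. One observes
\begin{equation}
Y=\phi\cdot t_0+\sigma\epsilon,
\label{model}
\end{equation}
where $t_0\in H$ is the template, $\sigma>0$, $\phi$ is a random element of $G$, and $\epsilon$ is independent of $\phi$ with $\E(\epsilon)=0$ and $\E\|\epsilon\|^2=1$. We call the noise \emph{invariant Gaussian} if $\epsilon$ is Gaussian and $g\cdot\epsilon$ has the law of $\epsilon$ for all $g\in G$. We call it \emph{white} if $H=\R^N$ and $\sigma\epsilon\sim\mathcal N(0,s^2\Id)$, so that $\sigma=s\sqrt N$. White noise is invariant Gaussian for every $G$.

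\textbf{Quotient space and consistency bias:} the quotient pseudometric and the variance are
\[
d_Q([x],[y])=\inf_{g\in G}\|x-g\cdot y\|,\qquad F(x)=\E\, d_Q^2([x],[Y]).
\]
A Fréchet mean is the orbit of a minimizer $m_\star$ of $F$, and its consistency bias is $CB=d_Q([t_0],[m_\star])$. To avoid assuming that a minimizer exists, we let $CB$ denote any limit point of $d_Q([t_0],[m_n])$ along any sequence with $F(m_n)\to\inf F$. Our bounds hold for all these values, hence for every Fréchet mean.

\textbf{Earlier work:} the main theorem of Devilliers, Pennec and Allassonnière~\cite{dpa}, also in~\cite{ent}, states that when a Fréchet mean exists,
\begin{equation}
\sigma K-2\|t_0\|\le CB\le\sigma K+2\|t_0\|,
\qquad K=\sup_{\|v\|=1}\E\Big(\sup_{g\in G}\psh{g\cdot v}{\epsilon}\Big)\in[0,1].
\label{old}
\end{equation}
For a finite group and white noise, one also has $CB\le s\sqrt{8\log|G|}$ \cite[Theorem~3.3]{dev}. For small Gaussian noise, the bias is expanded in~\cite{mio} in terms of the curvature of the orbit. More recently, Zheng and Zhang~\cite{zz} found the small-noise equivalent of $\|m_\star\|^2-\|t_0\|^2$ for circular shifts, and Mixon, Needham and Willey~\cite{mnw} studied alignment conditions that ensure consistency. Related biases are analyzed for Procrustes template matching in~\cite{yl} and for hard assignment in Gaussian mixtures in~\cite{sbb}. To our knowledge, the inequalities~\eqref{old} have not been improved for a general action.

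\textbf{Questions:}
\begin{itemize}
\item Does $\sigma K$ still control the bias when the template is large compared with the noise?
\item What are the best bounds on the bias in terms of $\sigma K$ and $\|t_0\|$?
\item With $I$ observations, is the inconsistency negligible when $K\ll1/\sqrt I$? This criterion is suggested in the conclusion of~\cite{dpa}, conditionally on a central limit theorem in the quotient.
\end{itemize}

\textbf{Contribution:} for invariant Gaussian noise we prove $CB\le2\sigma K$ for every template (Theorem~\ref{th:gauss}). For arbitrary noise we give the optimal form of~\eqref{old}, in which the ratio $CB/(\sigma K)$ is unbounded (Theorem~\ref{th:gen}). For white noise we add a lower bound valid at all noise levels (Theorem~\ref{th:low}), and we show that the criterion $K\ll1/\sqrt I$ is necessary and sufficient in the worst case over templates (Theorem~\ref{th:sample}).

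Section~\ref{sec:bias} states the bounds on the bias, which are proved in Appendix~\ref{sec:proof}. Section~\ref{sec:sample} treats finite samples. Section~\ref{sec:ex} contains the examples that establish optimality.

\section{Size of the Consistency Bias}
\label{sec:bias}

We use the abbreviations
\[
a=\|t_0\|,\qquad k=\sigma K .
\]

\subsection{Gaussian Noise: a Bound Valid for All Templates}

\begin{theorem}
\label{th:gauss}
Suppose that the noise in~\eqref{model} is invariant Gaussian. Then
\begin{equation}
k-a\ \le\ CB\ \le\
\begin{cases}
\sqrt{k^2+a^2}&\text{if } a\le k,\\[1mm]
\dfrac{2ak}{\sqrt{k^2+a^2}}&\text{if } a>k.
\end{cases}
\label{gauss}
\end{equation}
In particular, for every noise level $\sigma>0$,
\begin{equation}
\sigma K\ \le\ \sup_{t_0\in H}CB\ \le\ 2\sigma K .
\label{unif}
\end{equation}
\end{theorem}

The null template has bias $\sigma K$, so it is the worst one up to a factor $2$, whatever the group and the dimension. We show in Section~\ref{sec:ex} that the upper bound in~\eqref{gauss} is optimal for all $a\le k$, and that the coefficient of $a$ in the lower bound is optimal.

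For a finite group and white noise, the usual bound on Gaussian maxima gives $\sigma K\le s\sqrt{2\log|G|}$. Thus~\eqref{unif} contains the bound $s\sqrt{8\log|G|}$ of~\cite{dev}, and it applies equally to infinite groups. For instance, let the circle act by translation on the trigonometric polynomials of degree at most $L\ge1$, with white noise. By Bernstein's inequality, the supremum of such a polynomial is at most twice its largest modulus on a regular grid of $7L$ points. Applying this to $g\mapsto\psh{g\cdot v}{\sigma\epsilon}$ gives $\sigma K\le2s\sqrt{2\log(14L)}$. So every template has a bias at most $4s\sqrt{2\log(14L)}$, although $\sigma=s\sqrt{2L+1}$.

Theorem~\ref{th:gauss} rests on a comparison of variances. For a square-integrable random vector $X$ with independent copies $X_1,\dots,X_I$, set
\[
V(X)=\inf_{x\in H}\E\,d_Q^2([x],[X]),\qquad
V_I(X)=\E\Big(\inf_{x\in H}\frac1I\sum_{i=1}^I d_Q^2([x],[X_i])\Big).
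\]

\begin{proposition}
\label{prop:comp}
Let $\xi$ be a centered Gaussian vector of $H$ whose law is invariant under $G$. For all $t\in H$ and $I\ge1$,
\[
V(t+\xi)\ge V(\xi)\qquad\text{and}\qquad V_I(t+\xi)\ge V_I(\xi).
\]
If $\xi$ is white, then $\lambda\mapsto V(\lambda t+\xi)$ is non-decreasing on $[0,\infty)$.
\end{proposition}

The complete proofs are in Appendix~\ref{sec:proof}. They go through the following steps:
\begin{itemize}
\item In the quotient, $t+\xi$ has the same law as a Gaussian mixture whose centers are spread uniformly over the orbit of $t$.
\item This mixture is sent to the law of $\xi$ by a flow of contractions. This fact is not new: it is an instance of Caffarelli's contraction principle~\cite{caf} (see also~\cite[Section~6]{gw}), and we use the heat flow construction of Kim and Milman~\cite{km}.
\item The flow commutes with $G$, so it also contracts $d_Q$. This gives Proposition~\ref{prop:comp}, and therefore $\|m_\star\|^2\le a^2+k^2$.
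\item Applying this last inequality to a shrunk template $\lambda t_0$ controls the correlation between $m_\star$ and $t_0$. The proof of~\eqref{old} uses only the norm of $m_\star$.
\end{itemize}

\subsection{Arbitrary Noise: the Optimal Bounds}

\begin{theorem}
\label{th:gen}
For any noise in~\eqref{model},
\begin{equation}
(k-2a)^+\ \le\ CB\ \le\
\begin{cases}
\sqrt{k^2+a^2}&\text{if } a\le k,\\
\sqrt{2ak}&\text{if } a>k.
\end{cases}
\label{gen}
\end{equation}
Both bounds are optimal. More precisely, for all $a,k>0$ and for each of the two bounds, there is a sequence of models in which $\|t_0\|\to a$, $\sigma K\to k$ and $CB$ tends to that bound. In these models $G$ is finite, $H$ has finite dimension, and the noise takes finitely many values.
\end{theorem}

The lower bound is the one of~\cite{dpa}; what we add is its optimality. In the upper bound, the remainder $2\|t_0\|$ of~\eqref{old} is replaced by at most $\|t_0\|^2/(2\sigma K)$, which vanishes as $\sigma\to\infty$. Since $\sqrt{2ak}/k$ is unbounded, \eqref{unif} fails for general noise, even with a larger constant. A uniform bound does hold for subgaussian noise, in terms of the constant $K$ of a Gaussian noise; see the end of Subsection~\ref{sub:gauss}.

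\subsection{A Lower Bound at Every Noise Level}

The lower bounds above are void when $a\ge k$. With white noise and a continuous group, Proposition~\ref{prop:comp} also gives information in this range. In finite dimension $m_\star$ exists, and the closure of $[t_0]$ is a manifold, being an orbit of the closure of $G$ in $O(N)$.

\begin{theorem}
\label{th:low}
Suppose that the noise is white, and let $d_0$ be the dimension of the closure of $[t_0]$. The function $\kappa(\sigma)=(\|m_\star\|^2-\|t_0\|^2)/\sigma^2$ is non-decreasing, is bounded below by $d_0/N$, and tends to $K^2$ as $\sigma\to\infty$. Hence $K\ge\sqrt{d_0/N}$ and, at every noise level,
\[
CB\ \ge\ \sqrt{\|t_0\|^2+s^2d_0}-\|t_0\| .
\]
\end{theorem}

For $G=O(N)$ and $t_0\ne0$ we have $d_0=N-1$, while $CB=\E\|Y\|-\|t_0\|\le\sqrt{\|t_0\|^2+s^2N}-\|t_0\|$. In this example the lower bound is therefore accurate at all noise levels.

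\section{Template Estimation with a Finite Sample}
\label{sec:sample}

In this section the noise is white. We replace $G$ by its closure in $O(N)$, which changes neither $d_Q$ nor $K$. Given independent copies $Y_1,\dots,Y_I$ of $Y$, let $\hat m$ be any measurable minimizer of the empirical variance $x\mapsto\frac1I\sum_i d_Q^2([x],[Y_i])$. Its error is
\[
\Err(t_0)=\big(\E\,d_Q^2([\hat m],[t_0])\big)^{1/2}.
\]
If the transformations were known, inverting them and averaging would give the error $\sigma/\sqrt I$ in $H$.

\begin{theorem}
\label{th:sample}
For all $G$, $N$, $\sigma$ and $I$,
\[
\frac\sigma2\Big(K+\frac1{\sqrt I}\Big)\ \le\ \sup_{t_0\in\R^N}\Err(t_0)\ \le\ 2\sqrt2\,\sigma\Big(K+\frac1{\sqrt I}\Big).
\]
Moreover, along any sequence of such models with $I\ge2$, the ratio of $\sup_{t_0}\Err(t_0)$ to $\sigma/\sqrt I$ tends to $1$ if and only if $K\sqrt I\to0$.
\end{theorem}

The proof reduces the problem to the null template and then estimates the error there. We use the following standard identity, valid for compact $G$ and obtained by minimizing first in $x$:
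\begin{equation}
\min_x\frac1I\sum_{i=1}^I d_Q^2([x],[x_i])
=\frac1I\sum_{i=1}^I\|x_i\|^2-\max_{g_1,\dots,g_I\in G}\Big\|\frac1I\sum_{i=1}^I g_i\cdot x_i\Big\|^2 .
\label{sync}
\end{equation}
The minimizers on the left are exactly the averages that attain the maximum on the right. Define $K_I\ge0$ by
\[
K_I^2=\E\max_{g_1,\dots,g_I\in G}\Big\|\frac1I\sum_{i=1}^I g_i\cdot\epsilon_i\Big\|^2=1-V_I(\epsilon).
\]
Then $\Err(0)=\sigma K_I$. Taking every $g_i$ equal to the identity shows that $K_I^2\ge1/I$.

\subsection{The Null Template Is the Worst up to a Factor Two}

\begin{proposition}
\label{prop:null}
For every $t_0$, $\ \Err(t_0)\le\sigma\big(K_I+\sqrt{K_I^2-1/I}\,\big)\le2\,\Err(0)$.
\end{proposition}

\begin{proof}
The vectors $\xi_i=\phi_i^{-1}\cdot\sigma\epsilon_i$ are independent with the law of $\sigma\epsilon$, and $[Y_i]=[t_0+\xi_i]$. For $c\ge1$, consider the sample in which the noise is multiplied by $c$, and set
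\[
D_c=\frac1I\sum_i\|c\,\xi_i\|^2-\min_x\frac1I\sum_i d_Q^2([x],[t_0+c\,\xi_i]).
\]
By Proposition~\ref{prop:comp}, $\E D_c\le c^2\sigma^2-V_I(c\sigma\epsilon)=c^2\sigma^2K_I^2$. The choice $x=t_0+\bar\xi$, with $\bar\xi=\frac1I\sum_i\xi_i$, gives $D_1\ge\|\bar\xi\|^2$. Hence $\E D_1\ge\sigma^2/I$.

Let $u_i$ be a point of $[\hat m]$ closest to $t_0+\xi_i$, and put
\[
R^2=\frac1I\sum_i\|u_i-t_0\|^2,\qquad \omega=\frac1I\sum_i\psh{u_i-t_0}{\xi_i}.
\]
Expanding $\|u_i-t_0-c\,\xi_i\|^2$ shows that $D_c\ge2c\,\omega-R^2$, with equality for $c=1$. Therefore
\[
D_c-cD_1\ge(c-1)R^2\ge(c-1)\,d_Q^2([\hat m],[t_0]).
\]
Taking expectations with $c=1+y$ and $y>0$, we obtain
\[
\frac{\Err(t_0)^2}{\sigma^2}\le\frac{K_I^2-1/I}{y}+2K_I^2-\frac1I+yK_I^2 .
\]
The infimum of the right side over $y>0$ is $\big(K_I+\sqrt{K_I^2-1/I}\,\big)^2$.
\end{proof}

\subsection{The Error at the Null Template}

\begin{proposition}
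\label{prop:KI}
We have $\ 1+(I-1)K^2\le IK_I^2\le\big(1+(IK^2)^{1/3}\big)^3$.
\end{proposition}

\begin{proof}
Let $v$ be a unit vector attaining $K$, and let $\eta>0$. Using a dense sequence of $G$, choose a measurable $g(\epsilon)$ that maximizes $\psh{v}{g\cdot\epsilon}$ up to $\eta$. The vector $b=\E(g(\epsilon)\cdot\epsilon)$ satisfies $\|b\|\ge K-\eta$. By independence,
\[
K_I^2\ge\E\Big\|\frac1I\sum_i g(\epsilon_i)\cdot\epsilon_i\Big\|^2=\frac{1+(I-1)\|b\|^2}{I}.
\]
Letting $\eta\to0$ proves the lower bound.

For the upper bound we use the classical method of mixtures~\cite{pls}. The vectors $Z_i=\sqrt N\epsilon_i$ are standard Gaussian. Set
\[
B=\max_{g_1,\dots,g_I}\Big\|\frac1I\sum_i g_i\cdot Z_i\Big\|,\qquad
\hat h(u)=\frac1I\sum_i\max_{g}\psh{u}{g\cdot Z_i},
\]
so that $\E B^2=NK_I^2$. For fixed $u$, $\hat h(u)$ is a Lipschitz function of $(Z_1,\dots,Z_I)$ with constant $\|u\|/\sqrt I$. For any $\eta>0$,
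\[
\E\hat h(u)\le\sqrt NK\|u\|\le\frac{NK^2}{2\eta}+\frac{\eta\|u\|^2}2 .
\]
An $\ell$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\E e^{W-\E W}\le e^{\ell^2/2}$ \cite[Theorem~5.5]{blm}. With $\beta=\eta+1/I$, this gives
\[
\E e^{\hat h(u)}\le\exp\Big(\frac{NK^2}{2\eta}+\frac{\beta\|u\|^2}{2}\Big).
\]
For each sample there is a vector $z$ of norm $B$ such that $\hat h(u)\ge\psh uz$ for all $u$. Integrating in $u$ against $\mathcal N(0,\frac\theta\beta\Id)$, with $0<\theta<1$, therefore yields
\[
\E e^{\theta B^2/(2\beta)}\le e^{NK^2/(2\eta)}(1-\theta)^{-N/2}.
\]
By Jensen's inequality and $-\log(1-\theta)\le\theta/(1-\theta)$,
\[
K_I^2\le\Big(\eta+\frac1I\Big)\Big(\frac{K^2}{\eta\theta}+\frac1{1-\theta}\Big).
\]
For any $y>0$ with $y^3\ge IK^2$, the choice $\eta=y/I$, $\theta=y/(1+y)$ gives $IK_I^2\le(1+y)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
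Proposition~\ref{prop:KI} and the power mean inequality give
\[
\max(K,I^{-1/2})\le K_I\le(K^{2/3}+I^{-1/3})^{3/2}\le\sqrt2\,(K+I^{-1/2}).
\]
Together with Proposition~\ref{prop:null}, this proves the two bounds. The ratio in the second statement lies between $\sqrt{IK_I^2}$ and $\sqrt{IK_I^2}+\sqrt{IK_I^2-1}$, so it tends to $1$ if and only if $IK_I^2\to1$. For $I\ge2$, Proposition~\ref{prop:KI} shows that this is equivalent to $IK^2\to0$.
\end{proof}

\section{Optimality on Explicit Examples}
\label{sec:ex}

In this section $a,k>0$ are prescribed numbers and $\phi$ is the identity. Subsections~\ref{sub:exlow} and~\ref{sub:exup} prove the optimality statement of Theorem~\ref{th:gen}.

\subsection{A skewed noise for the lower bound}
\label{sub:exlow}

Let $G=\{\pm1\}$ act on $\R$, and take $t_0=a$. Then $\sigma K=\E|\sigma\epsilon|$ and $CB=\E|Y|-a$. Let $\sigma\epsilon$ equal $k/(2\delta)$ with probability $\delta$, and $-k/(2(1-\delta))$ otherwise. This noise is centered, $\sigma K=k$, and
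\[
CB=\frac k2+\delta a+\Big|\frac k2-(1-\delta)a\Big|-a\ \xrightarrow[\delta\to0]{}\ (k-2a)^+ .
\]

\subsection{A tensor product for the upper bound}
\label{sub:exup}

Fix $c\in[0,1)$ such that $\mu:=ac+k>a$. Let $p,q$ be unit vectors of $\R^2$ with $\psh pq=c$, and let $S$ be the reflection that exchanges them. Take $H=(\R^2)^{\otimes n}$ with $n\ge2$. Let $S_i$ act as $S$ on the $i$-th factor, put $S_A=\prod_{i\in A}S_i$, and let
\[
G=\{S_A:\ A\subset\{1,\dots,n\},\ |A|\text{ even}\}.
\]
Write $\mathbf p=p^{\otimes n}$. For $u\in\R^2$, let $u^{(i)}$ be the tensor $\mathbf p$ with its $i$-th factor replaced by $u$. If $u\perp p$, the $u^{(i)}$ are orthogonal, so their average has norm $\|u\|/\sqrt n$. For $i\neq j$ and with $0^0=1$,
\begin{equation}
\psh{u^{(i)}}{S_Au^{(j)}}=\alpha_i\,\alpha_j\,c^{|A\setminus\{i,j\}|},
\qquad
\alpha_l=\begin{cases}\psh uq&\text{if } l\in A,\\ \psh up&\text{if } l\notin A.\end{cases}
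\label{tensor}
\end{equation}

Define $z\in\R^2$ by $\psh zp=0$ and $\psh zq=k$. Put $w=ap+z$, so that $\psh wp=a$ and $\psh wq=\mu$. Let $Y$ be uniform on $w^{(1)},\dots,w^{(n)}$. With $\bar z=\frac1n\sum_iz^{(i)}$, this is the model~\eqref{model} with $t_0=a\mathbf p+\bar z$ and with $\sigma\epsilon$ uniform on the vectors $z^{(i)}-\bar z$. As $n\to\infty$ we have $\|\bar z\|\to0$ and $\|t_0\|\to a$.

\emph{The constant $K$.} Exchanging the maxima in the definition of $K$ gives
\[
\sigma K=\max_{g_1,\dots,g_n}\Big\|\frac1n\sum_ig_i\cdot(z^{(i)}-\bar z)\Big\|
=\max_{g_1,\dots,g_n}\Big\|\frac1n\sum_ig_i\cdot z^{(i)}\Big\|+o(1).
\]
Expand the square of the last norm. The diagonal terms contribute $\|z\|^2/n$. By~\eqref{tensor}, each product $\psh{g_i\cdot z^{(i)}}{g_j\cdot z^{(j)}}$ with $i\neq j$ is at most $k^2$, and all of them equal $k^2$ when $g_i=S_1S_i$. Hence $\sigma K\to k$.

\emph{The Fréchet mean.} By~\eqref{sync} we must maximize $\|\frac1n\sum_ig_i\cdot w^{(i)}\|$. Since $0<a<\mu$ and $c<1$, \eqref{tensor} gives $\psh{g_i\cdot w^{(i)}}{g_j\cdot w^{(j)}}\le\mu^2$ for $i\ne j$, with equality if and only if $g_ig_j=S_iS_j$. So the maximizers are $g_i=gS_1S_i$ with $g\in G$. The Fréchet mean is unique, and it is the orbit of
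\[
m_\star=S_1\Big(\frac1n\sum_i(Sw)^{(i)}\Big)=\mu\,S_1\mathbf p+O(n^{-1/2}),
\]
where we used that $Sw-\mu p$ is orthogonal to $p$.

\emph{The bias.} We have $\max_{g\in G}\psh{\mathbf p}{gS_1\mathbf p}=\max_{|A|\text{ odd}}c^{|A|}=c$. Therefore
\[
CB^2\longrightarrow\mu^2+a^2-2a\mu c=k^2+a^2(1-c^2).
\]
If $a<k$, we take $c=0$ and the limit is $k^2+a^2$. If $a\ge k$, we let $c$ decrease to $1-k/a$, and the limit tends to $2ak$. A diagonal sequence concludes the proof.

\subsection{How sharp is the Gaussian bound?}

For $G=\{\pm1\}$ acting on $\R$ with Gaussian noise, $CB=|m_\star|-a$, and $|m_\star|\le\sqrt{k^2+a^2}$ by~\eqref{key} below. Thus $CB\le k-a+a^2/(2k)$, and the coefficient of $a$ in the lower bound of~\eqref{gauss} cannot be improved.

For the upper bound, suppose $a<k$. Let $\Z/n\Z$ act on $\R^n\times\R^n$ by the same circular shift in both factors. Take
\[
t_0=(0,ae_1),\qquad \sigma\epsilon=(s_nZ,0),\qquad s_n=k/\sqrt{2\log n},
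\]
where $Z$ is standard Gaussian and $e_1$ is the first basis vector. This noise is invariant Gaussian. Since $s_n\E\max_jZ_j\le\sigma K\le k$, we have $\sigma K\to k$.

Let $v=(x,y)$ be a unit vector and $\eta>0$. The set $A$ of shifts $g$ with $\psh{g\cdot y}{e_1}>\eta$ has at most $\eta^{-2}$ elements. Treating $g\in A$ and $g\notin A$ separately gives
\begin{align*}
\max_g\psh{g\cdot v}{Y}\le{}&\max(a,k\|x\|)+a\eta+s_n\sum_{g\in A}|\psh{g\cdot x}{Z}|\\
&+s_n\sum_{g}\big(\psh{g\cdot x}{Z}-\|x\|\sqrt{2\log n}\big)^+ .
\end{align*}
The last sum has expectation at most $1$, because $\E(Z_1-u)^+\le e^{-u^2/2}$ for $u\ge0$. With $\eta=s_n^{1/3}$ we obtain, uniformly in $v$,
\[
\E\max_g\psh{g\cdot v}{Y}\le\max(a,k\|x\|)+o(1).
\]
For $v=m_\star/\|m_\star\|$, the left side equals $\|m_\star\|$ by~\eqref{polar}, and it is at least $\sigma K$ by~\eqref{key}. Since $a<k$, this forces $\|m_\star\|\to k$, $\|x\|\to1$ and $\|y\|\to0$. Hence $CB^2\to k^2+a^2$. The case $a=k$ follows by a diagonal sequence. In particular, the constant $2$ in~\eqref{unif} cannot be replaced by a number smaller than $\sqrt2$.

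\section{Discussion and Conclusion}

The constant $K$ was introduced in~\cite{dpa} as the slope of the bias when the noise tends to infinity. Under invariant Gaussian noise it describes the worst bias at every noise level, and under white noise it describes the worst error at every sample size. The error $\Err(0)$ is obtained by running the estimator on pure noise. By Proposition~\ref{prop:null}, twice this number bounds the error for every template.

Some questions remain open. The best constant in~\eqref{unif} lies in $[\sqrt2,2]$, and we have not determined it. The lower bounds in~\eqref{unif} and in Theorem~\ref{th:sample} concern the worst template, and a given template can have a much smaller bias. Finally, our results are about global minimizers, whereas the max-max algorithm studied in~\cite{dpa} may stop at a local one.

\appendix
\section{Proofs of the Results of Section~\ref{sec:bias}}
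\label{sec:proof}

\subsection{Proof of the inequalities of Theorem~\ref{th:gen}}

Let $f(x,y)=\sup_{g\in G}\psh{x}{g\cdot y}$. In each argument, $f$ is $G$-invariant, positively homogeneous and subadditive, hence convex. Moreover $|f(x,y)|\le\|x\|\|y\|$, $f(x,-y)=f(-x,y)$, and
\begin{equation}
d_Q^2([x],[y])=\|x\|^2+\|y\|^2-2f(x,y).
\label{dq}
\end{equation}
For $\lambda\in\R$, define
\[
h_\lambda(x)=\E f(x,\lambda\,\phi\cdot t_0+\sigma\epsilon),\qquad
M_\lambda=\sup_{\|v\|=1}h_\lambda(v),\qquad M=M_1 .
\]
Then $M_0=k$. Jensen's inequality, conditionally on $\phi$, gives $h_\lambda(x)\ge f(x,\lambda t_0)$. Hence $M_\lambda\ge|\lambda|a$, and in particular $M\ge a$.

As in~\cite{dpa}, we separate the norm of $x$ from its direction. By~\eqref{dq},
\begin{equation}
F(x)=a^2+\sigma^2-M^2+(\|x\|-M)^2+2\big(M\|x\|-h_1(x)\big).
\label{polar}
\end{equation}
The last two terms are non-negative. Their sum is arbitrarily small at $x=Mv$, for suitable unit vectors $v$. So $\inf F=a^2+\sigma^2-M^2$, and every minimizing sequence satisfies $\|m_n\|\to M$ and $h_1(m_n)\to M^2$.

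\begin{lemma}
\label{lem:shrink}
For any noise, $CB\ge M-a$. If $\lambda\in[0,1)$ and $\rho\ge M_\lambda$, then
\[
CB^2\le a^2+M^2-\frac{2M(M-\rho)}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $d_Q([m_n],[t_0])\ge\|m_n\|-a$. For the second, write $Y=(\lambda\,\phi\cdot t_0+\sigma\epsilon)+(1-\lambda)\,\phi\cdot t_0$. By subadditivity,
\[
h_1(m_n)\le h_\lambda(m_n)+(1-\lambda)f(m_n,t_0)\le\rho\|m_n\|+(1-\lambda)f(m_n,t_0).
\]
Thus $\liminf f(m_n,t_0)\ge M(M-\rho)/(1-\lambda)$, and we conclude by~\eqref{dq}.
\end{proof}

With $\lambda=0$ and $\rho=k$, Lemma~\ref{lem:shrink} reads
\[
CB^2\le a^2+k^2-(M-k)^2 .
\]
This is at most $a^2+k^2$. If $a>k$, then $M-k\ge a-k>0$, and it is at most $2ak$. Finally, subadditivity gives $h_0(v)\le h_1(v)+a$ for unit $v$. So $M\ge k-a$ and $CB\ge k-2a$. This proves~\eqref{gen}.\qed

\subsection{Proof of Proposition~\ref{prop:comp}}

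The next lemma is the construction of~\cite{km}, written for a Gaussian mixture over an orbit. We prove it in full because we need the maps to commute with the group.

\begin{lemma}
\label{lem:flow}
Let $E$ be a finite-dimensional Euclidean space and $\Gamma$ a compact subgroup of $O(E)$. Let $C$ be a positive definite operator that commutes with $\Gamma$. Let $\xi\sim\mathcal N(0,C)$, and let $\psi$ be independent of $\xi$ with law the Haar probability $d\gamma$ of $\Gamma$. Fix $t\in E$ and set $t^\tau=e^{-\tau C^{-1}}t$. For each $\tau\ge0$ there is a $1$-Lipschitz map $T_\tau:E\to E$, commuting with $\Gamma$, such that $T_\tau(\psi t+\xi)$ has the law of $\psi t^\tau+\xi$.
\end{lemma}

\begin{proof}
Define
\[
L_\tau(x)=\log\int_\Gamma e^{\psh{x}{C^{-1}\gamma t^\tau}}\,d\gamma .
\]
This function is smooth in $(\tau,x)$ and $\Gamma$-invariant in $x$. Its gradient and its Hessian are the mean and the covariance of $C^{-1}\gamma t^\tau$ under a probability measure on $\Gamma$. They are therefore bounded uniformly in $x$ and $\tau\ge0$, and $L_\tau$ is convex. So the equation
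\[
\partial_\tau T_\tau(x)=-\nabla L_\tau(T_\tau(x)),\qquad T_0(x)=x,
\]
defines a diffeomorphism $T_\tau$ of $E$ for all $\tau\ge0$.

Since $\nabla L_\tau(\gamma x)=\gamma\nabla L_\tau(x)$, uniqueness of solutions shows that $T_\tau$ commutes with $\Gamma$. By convexity,
\[
\partial_\tau\|T_\tau x-T_\tau y\|^2
=-2\psh{T_\tau x-T_\tau y}{\nabla L_\tau(T_\tau x)-\nabla L_\tau(T_\tau y)}\le0,
\]
so $T_\tau$ is $1$-Lipschitz.

Let $\varphi$ be the density of $\xi$. The density of $\psi t^\tau+\xi$ is $p_\tau(x)=\int_\Gamma\varphi(x-\gamma t^\tau)\,d\gamma$. Because $C$ commutes with $\Gamma$,
\[
\varphi(x-\gamma t^\tau)=\varphi(x)\,e^{\psh{x}{C^{-1}\gamma t^\tau}}\,e^{-\psh{t^\tau}{C^{-1}t^\tau}/2},
\]
and the last factor does not depend on $\gamma$. It follows that
\[
p_\tau(x)\nabla L_\tau(x)=\int_\Gamma\varphi(x-\gamma t^\tau)\,C^{-1}\gamma t^\tau\,d\gamma .
\]
Since $\partial_\tau(\gamma t^\tau)=-C^{-1}\gamma t^\tau$, we get $\partial_\tau p_\tau=\operatorname{div}(p_\tau\nabla L_\tau)$. By Liouville's formula for the Jacobian determinant,
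\[
\partial_\tau\big[p_\tau(T_\tau x)\det DT_\tau(x)\big]
=\big[\partial_\tau p_\tau-\operatorname{div}(p_\tau\nabla L_\tau)\big](T_\tau x)\,\det DT_\tau(x)=0 .
\]
Hence $p_\tau(T_\tau x)\det DT_\tau(x)=p_0(x)$, which means that $T_\tau$ sends $p_0$ to $p_\tau$.
\end{proof}

Let $U$ denote either $V$ or $V_I$. It depends only on the law of its argument, and it has three properties.
\begin{enumerate}
\item[(i)] If $d_Q([X],[X'])=0$ almost surely, then $U(X)=U(X')$.
\item[(ii)] $|U(X)^{1/2}-U(X')^{1/2}|\le(\E\|X-X'\|^2)^{1/2}$.
\item[(iii)] If $T:H\to H$ is $1$-Lipschitz and commutes with $G$, then $U(T(X))\le U(X)$.
\end{enumerate}
The first two follow from the triangle inequality for $d_Q$ and from Minkowski's inequality. For the third, $\|T(x)-g\cdot T(y)\|=\|T(x)-T(g\cdot y)\|\le\|x-g\cdot y\|$. So $d_Q([T(x)],[T(y)])\le d_Q([x],[y])$, and we use $T(x)$ as a candidate in the infimum defining $U(T(X))$.

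The covariance operator $C$ of $\xi$ has finite trace and commutes with $G$. Let $E_n$ be the sum of its eigenspaces with eigenvalue at least $1/n$. This space has finite dimension, the orthogonal projection $P_n$ onto it commutes with $G$, and $\E\|\xi-P_n\xi\|^2\to0$.

Apply Lemma~\ref{lem:flow} on $E_n$ to $P_nt$ and $P_n\xi$, where $\Gamma$ is the closure of the image of $G$ in $O(E_n)$. For any $u\in E_n$, the vector $\psi u+P_n\xi$ has the law of $\psi(u+P_n\xi)$. So (i) gives $U(\psi u+P_n\xi)=U(u+P_n\xi)$. Using (iii), first with $P_n$ and then with $T_\tau\circ P_n$, we obtain
\[
U(t+\xi)\ \ge\ U(P_nt+P_n\xi)\ \ge\ U\big(e^{-\tau C^{-1}}P_nt+P_n\xi\big),
\]
where $C^{-1}$ is the inverse of $C$ on $E_n$. By (ii), we may let $\tau\to\infty$ and then $n\to\infty$. This gives $U(t+\xi)\ge U(\xi)$.

For white noise, $P_n=\Id$ for large $n$. The same inequality then reads $V(t+\xi)\ge V(e^{-\tau/s^2}t+\xi)$ for all $t$ and all $\tau\ge0$, which is the stated monotonicity.\qed

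\subsection{Proof of Theorem~\ref{th:gauss}}
\label{sub:gauss}

Since the noise is invariant and independent of $\phi$, we have $h_\lambda(x)=\E f(x,\lambda t_0+\sigma\epsilon)$. Formula~\eqref{polar}, applied to the template $\lambda t_0$, gives
\begin{equation}
V(\lambda t_0+\sigma\epsilon)=\lambda^2a^2+\sigma^2-M_\lambda^2 .
\label{VM}
\end{equation}
By Proposition~\ref{prop:comp}, this is at least $V(\sigma\epsilon)=\sigma^2-k^2$.

In the other direction, $\epsilon$ and $-\epsilon$ have the same law, so $h_{-\lambda}(v)=h_\lambda(-v)$. By convexity, $2h_0(v)\le h_\lambda(v)+h_{-\lambda}(v)\le2M_\lambda$ for unit $v$. Altogether, for all $\lambda$,
\begin{equation}
k\ \le\ M_\lambda\ \le\ \sqrt{\lambda^2a^2+k^2}.
\label{key}
\end{equation}

The lower bound in~\eqref{gauss} follows from $CB\ge M-a$ and~\eqref{key}. For $a\le k$, the upper bound is that of~\eqref{gen}. For $a>k$, choose
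\[
\lambda=\frac{a^2-k^2}{2a^2},\qquad
\rho=\sqrt{\lambda^2a^2+k^2}=\frac{a^2+k^2}{2a}.
\]
Then $\rho\ge M_\lambda$ by~\eqref{key}. Also $\rho\le a$ and $1-\lambda=\rho/a$. Lemma~\ref{lem:shrink} becomes
\[
CB^2\le(M+a)^2-\frac{2a}{\rho}M^2 .
\]
The derivative of the right side with respect to $M$ is at most $2(M+a)-4M$, which is non-positive for $M\ge a$. We may therefore replace $M$ by $a$:
\[
CB^2\le4a^2-\frac{4a^4}{a^2+k^2}=\frac{4a^2k^2}{a^2+k^2}.
\]
This proves~\eqref{gauss}. Its upper bound never exceeds $2k$, and it gives $CB=k$ for $t_0=0$. Hence~\eqref{unif} holds.\qed

\medskip
\textbf{Subgaussian noise:} suppose that $H=\R^N$ and that $\mathbb P(|\psh{v}{\sigma\epsilon}|>u)\le2e^{-u^2/(2s^2)}$ for all unit $v$ and $u\ge0$. By~\cite[Theorem~1.1]{vh}, there is a universal constant $c_0$ such that $\E\Phi(\sigma\epsilon)\le\E\Phi(c_0sZ)$ for every convex $\Phi:\R^N\to\R$, where $Z$ is standard Gaussian. So the upper bound in~\eqref{key} holds with $k$ replaced by $k'=c_0s\sup_{\|v\|=1}\E f(v,Z)$. The upper bound in~\eqref{gauss} used only this inequality, $M\ge a$ and Lemma~\ref{lem:shrink}. Therefore $CB\le2k'$ for every template.

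\subsection{Proof of Theorem~\ref{th:low}}

We have $\|m_\star\|=M$. By~\eqref{VM} and homogeneity,
\[
\kappa(\sigma)=1-\frac{V(t_0+\sigma\epsilon)}{\sigma^2}=1-V\Big(\frac{t_0}\sigma+\epsilon\Big).
\]
Proposition~\ref{prop:comp} shows that $\kappa$ is non-decreasing. By property~(ii), it tends to $1-V(\epsilon)=K^2$ as $\sigma\to\infty$.

Let $\Gamma$ be the closure of $G$ in $O(N)$, and let $\Pi$ be the orthogonal projection onto the tangent space of $\Gamma t_0$ at $t_0$. For $z\in\R^N$, choose $A$ in the Lie algebra of $\Gamma$ with $At_0=\Pi z$. Then
\[
\frac{d_Q([t_0],[t_0+\sigma z])}{\sigma}\le\frac{\|t_0+\sigma z-e^{\sigma A}t_0\|}{\sigma}
\ \xrightarrow[\sigma\to0]{}\ \|z-\Pi z\| .
\]
The left side is always at most $\|z\|$. The reverse Fatou lemma therefore gives
\[
\limsup_{\sigma\to0}\frac{V(t_0+\sigma\epsilon)}{\sigma^2}\le\E\|\epsilon-\Pi\epsilon\|^2=1-\frac{d_0}N .
\]
By monotonicity, $\kappa(\sigma)\ge d_0/N$ for every $\sigma>0$. This means that $M^2\ge a^2+s^2d_0$, and the bound on the bias follows from $CB\ge M-a$.\qed

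\end{document}
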